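\documentclass{elsarticle}
\usepackage{amssymb}

\newcommand{\short}{\mbox{Short}}
\newcommand{\cut}{\mbox{Cut}}
\newcommand{\m}{\setminus}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Short proofs for pair-sets and transverse edges in the Shannon game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Short proofs are given of two theorems of Steane on the Shannon game on a finite
graph. The first gives a condition for a union of disjoint dominated pairs to be
{\em captured} or {\em lost}; it follows from monotonicity. The second says that
an edge from a terminal-free set to a vertex surrounding that set is {\em dead};
it follows from one substitution in a walk. The same arguments give his theorem
on vertices of degree 3 and his two rules for dead edges and vertices near a
terminal. His criterion for support is shown to need extra hypotheses, and is
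corrected.
\end{abstract}

\maketitle

\section{Introduction}

The {\em Shannon game} is a contest over the vertices of a graph, in which one
player tries to occupy a path between two terminals and the other tries to block
every such path. It includes the game of Hex; see \cite{HR} for a survey.

Bj\"ornsson {\em et al.} \cite{BHJR} showed that a region in which one player wins
a local game, moving second, can be awarded to that player in advance. Steane
\cite{Steane} gave graph-theoretic tests for such regions, and for edges that
never affect the result. We write S.$n$ for his theorem or lemma number $n$. His
paper does not name a single main theorem, so we take the leading result on each
of these two topics: the {\em pair-set theorem} S.10, on disjoint dominated pairs,
and the {\em transverse-edge theorem} S.14, on terminal-free surrounded sets. The
tests of \cite{Steane} are applied in \cite{Links}, and related neighbourhood
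rules are used in \cite{Keller}, but we know of no later proofs of these two
theorems.

In this paper we prove both from the definitions (theorems \ref{th:pair} and
\ref{th:fold}). We also obtain the other results singled out in the conclusion of
\cite{Steane}, namely theorems S.6, S.8, S.9, S.15 and S.16, together with the
threat criterion S.7(i). The support criterion S.7(ii) is false as stated. We give
counter-examples and prove a corrected version.

The ingredients are familiar. The pairing strategy is Steane's. Monotonicity in
the set of occupied vertices is basic to the theory of Hex
\cite{HR,Rijswijck,Selinger}, as is the recolouring of stones that have become
irrelevant \cite{BHJR,YH}. The substitution is a version for sets of the
retraction onto a dominating vertex used in pursuit games \cite{NW}. Our
contribution is to show that these make the intermediate theory of \cite{Steane}
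unnecessary for the results listed.

\section{Game definition}

Let $G$ be a finite simple graph with two terminals $s,t$. The players take turns
to colour an uncoloured non-terminal vertex, \short\ using black and \cut\ using
white. The terminals count as black. A complete colouring is won by \short\ if it
contains a black walk from $s$ to $t$, which we call a {\em winning walk}.
Otherwise it is won by \cut.

\subsection{Notation and terminology}

We follow the terminology of \cite{Steane}. For a vertex set $U$, $\Gamma(U)$
consists of the vertices outside $U$ with a neighbour in $U$. We identify a vertex
$v$ with $\{v\}$ and put $\Gamma[v]=\Gamma(v)\cup\{v\}$. A vertex $w$
{\em surrounds} $U$ if $\Gamma(U)\subseteq\Gamma[w]$; here $w\in U$ is allowed.
Connectedness and components of a vertex set refer to the subgraph it induces.
Cliques need not be maximal.

To {\em cut} a non-terminal vertex $v$ is to delete it, giving $G-v$. To
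{\em short} it is to make $\Gamma(v)$ a clique and then delete it, giving
$G\ast v$. Sets are cut or shorted one vertex at a time. The {\em reduced graph}
of a colouring of a terminal-free set $S$ is obtained by shorting the black
vertices of $S$ and cutting the white ones. It has the following standard
description, known for vertex elimination from \cite{RTL}.

\begin{lemma} \label{lm:walk}
Distinct vertices $x,y\notin S$ are adjacent in the reduced graph if and only if
$G$ has a walk from $x$ to $y$ whose interior vertices, if any, are all black
members of $S$.
\end{lemma}

Proof: use induction on the number of operations. Cutting $v$ affects neither
condition. After shorting $v$, each condition holds for $x,y$ exactly when it
previously held for $x,y$, or for both $x,v$ and $v,y$. $\Box$

Hence the order of the operations is immaterial. Also the reduced graph is
{\em monotone}: changing a vertex from white to black can only add edges.

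\section{Local games, capture and loss}

In the {\em multi-Shannon game} on a terminal-free set $S$, the players move
alternately in $S$ until all of it is coloured. A player $P$ wins if the reduced
graph is the one that would result from giving all of $S$ the colour of $P$. It is
possible for both players, or neither, to win. (In \cite{Steane} the graphs are
compared only on $\Gamma(S)$. By lemma \ref{lm:walk} they cannot differ
elsewhere.)

{\bf Definition} The set $S$ is {\em captured} if \short\ can force a win in this
game moving second, and {\em lost} if \cut\ can. A vertex $a\in S$
{\em $P$-dominates} $S$ if $P$ can force a win by moving first at $a$.

These notions matter because shorting a captured set, or cutting a lost set,
preserves the winner of the Shannon game, whoever is to move \cite{BHJR}. Our
proofs do not use this fact.

\section{Threat and support}

{\bf Definition} Let $A,B$ be disjoint and terminal-free. We say that $A$
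{\em threatens} $B$ when $G-A\ast B=G-A-B$, and that $A$ {\em supports} $B$ when
$G\ast A-B=G\ast A\ast B$.

In the game on $\{a,b\}$ the only reply to $a$ is $b$. So `$a$ \cut-dominates
$\{a,b\}$' is the same equation as `$a$ threatens $b$', and `$a$ \short-dominates
$\{a,b\}$' is the same equation as `$a$ supports $b$'. This is theorem S.6.

\begin{lemma} \label{lm:recolour}
Let $A,B$ be subsets of a coloured set $S$. If $A$ is white and threatens $B$, or
$A$ is black and supports $B$, then $B$ may be recoloured at will without changing
the reduced graph.
\end{lemma}

Proof: perform the operations on $A\cup B$ first. By monotonicity the result lies
between the graphs obtained with $B$ all white and with $B$ all black. By
hypothesis these two graphs are equal. $\Box$

\begin{theorem} \label{th:pair}
(Pair-set theorem, S.10) Let $\{a_i,b_i\}$, $1\le i\le k$, be disjoint
terminal-free pairs such that $a_i$ $P$-dominates $\{a_i,b_i\}$ for every $i$. Put
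$A=\{a_1,\ldots,a_k\}$ and $B=\{b_1,\ldots,b_k\}$. If $P=\cut$ and $B$ threatens
$A$, then $A\cup B$ is lost. If $P=\short$ and $B$ supports $A$, then $A\cup B$ is
captured.
\end{theorem}

Proof: $P$ answers each move in the same pair. At the end, whenever $P$ does not
hold $b_i$ he holds $a_i$, so by lemma \ref{lm:recolour} we may give him $b_i$ as
well. He now holds all of $B$, so by the same lemma we may give him all of $A$.
The reduced graph has not changed, so $P$ has won. $\Box$

Disjointness is implicit in \cite{Steane}, where the same strategy is used, and it
cannot be dropped. In the graph with edges $sa,ab_1,ab_2,b_1t,b_2t$, the pairs
$\{a,b_1\}$ and $\{a,b_2\}$ satisfy the other hypotheses for \cut, yet \short\ can
join the terminals by opening at $a$.

\begin{theorem} \label{th:three}
If a vertex $v$ of degree 3 threatens the set $\Gamma(v)$, then $\Gamma[v]$ is
lost. Indeed \cut\ wins the multi-Shannon game on $\Gamma[v]$ however he plays.
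\end{theorem}

{\bf Corollary} (S.9) The same holds if $v$ threatens each of its three neighbours
separately.

Proof: \cut\ gets two of the four vertices. If $v$ ends up black, then cutting
those two leaves $v$ with degree 1, so it makes no difference whether $v$ is then
shorted or cut. We may therefore take $v$ to be white, and lemma \ref{lm:recolour}
lets us whiten $\Gamma(v)$. For the corollary, whiten the neighbours one at a
time. $\Box$

Neither proof needed to know what a threat or a support looks like in the graph.
That can be read off from lemma \ref{lm:walk}.

\begin{theorem} \label{th:test}
Let $A,B$ be disjoint and terminal-free, with $B$ non-empty and connected, and let
$C$ be the component of $A\cup B$ containing $B$.\\
(i) $A$ threatens $B$ if and only if $\Gamma(B)\m A$ is a clique.\\
(ii) $A$ supports $B$ if and only if every two non-adjacent vertices of
$\Gamma(C)$ have neighbours in a common component of $A$.
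\end{theorem}

{\bf Corollary} (S.8 and its converse) Let $v$ be a non-terminal vertex of degree
$d$ lying in $T$ triangles, and let $A$ be a set of $n$ non-terminal neighbours of
$v$ spanning $m$ edges. Then $A$ threatens $v$ if and only if the number $q$ of
2-walks from $A$ to $v$ equals $T+m-(d-n)(d-n-1)/2$.

Proof: by lemma \ref{lm:walk}, $G-A\ast B$ is obtained from $G-A-B$ by making
$\Gamma(B)\m A$ a clique. This gives (i). Likewise $G\ast A\ast B$ is obtained
from $G\ast A-B$ by making $\Gamma(C)$ a clique, since a walk in $A\cup B$ that
meets $B$ stays in $C$. Two vertices of $\Gamma(C)$ that are non-adjacent in $G$
are adjacent in $G\ast A-B$ exactly when they have neighbours in a common
component of $A$. This gives (ii).

For the corollary, $\Gamma(v)$ spans $T$ edges. The number $q$ counts those that
meet $A$, with the $m$ edges inside $A$ counted twice. So $\Gamma(v)\m A$ has
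$d-n$ vertices and $T-q+m$ edges, and (i) applies. $\Box$

\subsection{Discussion}

Part (i) of theorem \ref{th:test} is S.7(i). If $A$ is connected and no edge joins
it to $B$, then $C=B$, and part (ii) says that $A$ supports $B$ exactly when each
vertex of $\Gamma(B)$ either surrounds $B$ or lies in $\Gamma(A)$. Theorem S.7(ii)
asserts this with neither restriction on $A$, but neither can be omitted.

{\bf Examples} On the path $a,s,b,t,a'$, both neighbours of $b$ lie in
$\Gamma(\{a,a'\})$. However, $\{a,a'\}$ does not support $b$, because the edge
$st$ appears only if $b$ is shorted. On the 4-cycle $s,a,b,t$, the vertex $a$
supports $b$, because every colouring reduces to the edge $st$. However, the
neighbour $t$ of $b$ neither surrounds $b$ nor lies in $\Gamma(a)$.

The proof of theorem \ref{th:pair} keeps Steane's plan of dealing first with $B$
and then with $A$. He justifies the second step by a corollary of the four-part
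lemma S.4. That lemma rests on the three-part lemma S.2, which splits a set into
components and follows their clique neighbourhoods through the play. Lemma
\ref{lm:recolour} replaces this whole chain and covers both players at once.

His proof of theorem S.9 goes through an identity for transferring threats, lemmas
S.4 and S.5, and theorems S.2 and S.6, in order to construct a strategy. Theorem
\ref{th:three} shows that no strategy is needed.

\section{Dead edges and vertices}

{\bf Definition} A non-terminal vertex is {\em dead} if changing its colour never
changes the winner of a complete colouring. An edge of $G$ is {\em dead} if
deleting it never does so. An absent edge is called dead if it is dead once it has
been added.

Deleting an edge cannot help \short. To show that an edge is dead it is therefore
enough to turn each winning walk that uses it into one that does not.

\begin{theorem} \label{th:fold}
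Let $w$ surround a terminal-free set $U$.\\
(i) (Transverse-edge theorem, S.14) For every $v\in U\m\{w\}$ the edge $vw$ is
dead.\\
(ii) (S.16) If $w$ is a terminal, then all vertices of $U$, and all edges of $G$
meeting $U$, are dead.
\end{theorem}

{\bf Corollary} (The two corollaries of S.14) Let $M$ be the adjacency matrix. If
$v\ne w$ is a non-terminal vertex of degree $d$ and $M^2(v,w)=d-M(v,w)$, then $vw$
is dead. If $\Gamma[v]$ is terminal-free and $M^3(v,w)=\sum_{x\ne w}M^2(v,x)$,
then every edge between $w$ and $\Gamma[v]$ is dead.

Proof: suppose $w$ is black. In any winning walk, {\em replace every vertex of $U$
by $w$}. Consecutive vertices remain adjacent or become equal, because
$\Gamma(U)\subseteq\Gamma[w]$. Merging consecutive equal vertices gives a winning
walk that avoids $U\m\{w\}$.

This proves (ii), since a terminal is black. It also proves (i), since $w$ is
black whenever a winning walk uses $vw$. (If $vw$ is absent, add it first; $w$
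still surrounds $U$.) $\Box$

For the corollary, the first equation says that every neighbour of $v$ other than
$w$ is adjacent to $w$, so $w$ surrounds $v$. Since
$M^3(v,w)=\sum_{x\in\Gamma(w)}M^2(v,x)$, the second says that every 2-walk from
$v$ ends in $\Gamma[w]$, so $w$ surrounds $\Gamma[v]$. $\Box$

Steane's proof of S.14 was already brief: he follows a winning path from $vw$ to
the point where it leaves $U$, and bypasses that stretch. The saving here is
accordingly smaller than for theorems \ref{th:pair} and \ref{th:three}. The
substitution needs no direction of travel or exit point, and it proves S.16 at the
same time. His other rule for terminals also comes from a substitution.

\begin{theorem} \label{th:terminal}
(S.15) If distinct vertices $u,v$ are both adjacent to a terminal $t$, then $uv$
is dead.
\end{theorem}

Proof: in a winning walk, replace each step between $u$ and $v$ by the two steps
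through $t$. $\Box$

\section{Conclusion}

Two observations account for Steane's pair-set and transverse-edge theorems.
First, if the two extreme colourings of a set give the same reduced graph, then so
does every colouring between them. This yields theorem \ref{th:pair} on disjoint
pairs and, after counting moves, theorem \ref{th:three}. Secondly, a terminal-free
set can be folded onto any black vertex that surrounds it, which yields theorem
\ref{th:fold}. The structural description of threat and support, corrected in
theorem \ref{th:test}, serves to recognise the hypotheses of the capture and loss
theorems but plays no part in their proofs.

\end{document}
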